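\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\inter}{int}
\newcommand{\D}{\mathcal D}
\newcommand{\f}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\w}[1]{\mbox{\textup{\texttt{#1}}}}

\begin{document}

\title{Optimal Synthesis in a Time-Optimal Problem for the Triple Integrator
with an Arbitrary Linear State Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fastest transfer of the triple integrator to the origin inside an
arbitrary half-space that contains the origin in its interior. Whenever the
transfer is possible, the optimal trajectory is unique and has at most nine arcs,
at most two of them on the state boundary, in an order taken from an explicit list.
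For starting points interior to the admissible set, the contact set has at most
four components, and optimality is equivalent to explicit matching rules for the
switching function. All three bounds are attained. The synthesis splits into
analytic cells whose number is bounded independently of the half-space.
\end{abstract}

\section{Statement of the Problem}

For the state $r=(x,y,z)$ and a measurable control $u$, consider the problem
\begin{equation}\label{ode}
\dot x=y,\quad \dot y=z,\quad \dot z=u,\quad |u|\le1,\qquad
r(0)=r_0,\quad r(T)=0,\qquad T\to\min,
\end{equation}
\begin{equation}\label{con}
g(r):=ax+by+cz\le h,\qquad h>0,\quad (a,b,c)\ne0 .
\end{equation}
Let $\Gamma$ be the plane $g=h$. The \emph{admissible set} $\D$ consists of the
points from which the origin can be reached under \eqref{con}. The substitution
$(r,u)\mapsto(-r,-u)$ changes the signs of $a,b,c$, so we may assume that
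\begin{equation}\label{norm}
c>0,\qquad\text{or}\qquad c=0\ \text{ and }\ a\le0 .
\end{equation}

Without \eqref{con}, an optimal control has at most three intervals of constancy
\cite{Pont}. Dmitruk and Samylovskiy \cite{DS} found the synthesis for the double
integrator under any linear state constraint. Their trajectories have at most four
arcs, and at most one of these is on the boundary. They posed
\eqref{ode}--\eqref{con}, for all $a,b,c$, as an open problem, with the constraint
in the equivalent form $g\ge-h$. It contains the planar problem: if $a=0$, an
optimal trajectory in the $(y,z)$-plane lifts to an optimal trajectory of
\eqref{ode}--\eqref{con} for a suitable $x(0)$.

The solutions for the triple integrator known to us deal with bounds on separate
coordinates. Voronina and Dmitruk \cite{VD} constrain one state variable. He et
al.\ \cite{He} and Wang, Hu and Jin \cite{WHJ} construct switching surfaces under
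box constraints. For general linear constraints there is a necessary condition
\cite{Wnec}, derived under the assumption that the number of arcs is finite.
That assumption can fail for a chain of four integrators \cite{Wchat}.

Here the plane $\Gamma$ is arbitrary, and nothing is assumed about the structure
of trajectories. An oblique plane brings a new effect: an optimal trajectory may
slide along it, leave it, and later slide along it again. The main result is
Theorem~\ref{main}. It lists the possible orders of arcs for every $r_0\in\D$, and
shows that there are at most nine arcs, at most two of them on $\Gamma$.
Theorem~\ref{crit} tells exactly which trajectories starting in $\inter\D$ are
optimal, Theorem~\ref{cells} gives the partition of $\D$ into cells, and
Theorem~\ref{sharp} shows that the bounds are exact. We describe the synthesis by
rules that generate its trajectories, and do not write out equations for the
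individual cells.

We denote by \w{+} and \w{-} the \emph{bang arcs}, on which $u=1$ and $u=-1$, and
by \w{B} a \emph{boundary arc}, on which $g\equiv h$. On a bang arc $g$ is a
nonconstant polynomial of $t$, so these types are distinct. On a boundary arc
\begin{equation}\label{ub}
u=-(ay+bz)/c\quad(c\ne0),\qquad u=-az/b\quad(c=0,\ b\ne0),\qquad u=0\quad(b=c=0).
\end{equation}
The \emph{word} of a trajectory is the sequence of its maximal arcs. We write
$W'\preceq W$ if $W'$ is obtained from $W$ by deleting letters (possibly none).
The word $W^*$ is $W$ read backwards with \w{+} and \w{-} interchanged.

Let $K=\{t: r(t)\in\Gamma\}$ be the \emph{contact set}. The components of
$[0,T]\setminus K$ are \emph{free intervals}, and those with both ends in $K$ are
\emph{excursions}. A change of $u$ from $-1$ to $1$ inside a free interval is an
\emph{up-switch}; the opposite change is a \emph{down-switch}.

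\section{Formulation of the Maximum Principle}

We extend every process by rest after its arrival at the origin. The set $\D$ is
then seen to be convex, and by local controllability it contains a neighborhood
of the origin. For $r_0\in\D$ an optimal process exists by Filippov's theorem.
We leave aside the trivial case $r_0=0$.

Let an optimal process start off $\Gamma$. The maximum principle (MP) of
Dubovitskii and Milyutin \cite{DM} provides a function of bounded variation
$\Psi=(q,\f,\psi)\not\equiv0$ and a measure $d\mu\ge0$ concentrated on $K$, such that
\begin{equation}\label{adj}
dq=a\,d\mu,\qquad d\f=-q\,dt+b\,d\mu,\qquad d\psi=-\f\,dt+c\,d\mu,\qquad
u\in\Sign\psi,
\end{equation}
\begin{equation}\label{H}
H:=qy+\f z+|\psi|=\mathrm{const}\ge0 .
\end{equation}
Here $\Sign 0=[-1,1]$, and \eqref{H} holds for both one-sided limits of $\Psi$.
On a free interval $\psi$ is a polynomial of degree at most two, with
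$\dot\psi=-\f$ and $\ddot\psi=q$. An atom of mass $m$ at $t_0$ adds $mN(t-t_0)$ to
this polynomial, where
\[
N(s)=c-bs+\tfrac12as^2 .
\]
For any process $(\tilde r,\tilde u)$ obeying the constraints, \eqref{adj} gives
\begin{equation}\label{dual}
d\langle\Psi,\tilde r\rangle=\psi\tilde u\,dt+g(\tilde r)\,d\mu
\le|\psi|\,dt+h\,d\mu ,
\end{equation}
with equality for $(r,u)$. In particular,
$-\langle\Psi(0),r_0\rangle=\int_0^T(|\psi|\,dt+h\,d\mu)>0$, so $\Psi(0)\ne0$.

The next two lemmas use standard convexity arguments; compare
\cite{Kar,WHJ} for bounds on coordinates.

\begin{lemma}\label{uniq}
For every $r_0\in\D$ the optimal process is unique.
\end{lemma}

\begin{proof}
Take $t<T$ outside $K$ and apply MP to the tail starting at $t$. Its switching
function is a nonzero polynomial in a right neighborhood of $t$, so $|u|=1$ there.
Thus the set $\{t\notin K:|u(t)|<1\}$ contains no density point of itself, and has
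measure zero. Almost everywhere on $K$ the derivatives of $g$ vanish, which gives
\eqref{ub}.

Apply these facts to the half-sum of two optimal processes. Off its contact set
$u_1=u_2$ a.e. On this set both processes are on $\Gamma$, so
$|u_1-u_2|\le\mathrm{const}\,|r_1-r_2|$ a.e. Gronwall's inequality yields $r_1=r_2$.
\end{proof}

\begin{lemma}\label{suff}
A process satisfying the constraints and \eqref{adj}, with $d\mu\ge0$ concentrated
on $K$ and $\Psi(T)\ne0$, is optimal. If $r_0\in\inter\D$, the multipliers of the
optimal process satisfy $\Psi(t\pm0)\ne0$ everywhere on $[0,T]$.
\end{lemma}

\begin{proof}
If $\Psi(T)\ne0$, then $\psi$ is a nonzero polynomial near $T$. A faster process has
$\tilde u=0$ near $T$, so the integral of \eqref{dual} is a strict inequality for it.
This is impossible, since both processes have the same endpoints.

Let $r_0\in\inter\D$. If $\Psi(T)=0$, then \eqref{dual} gives
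$\langle\Psi(0),\tilde r_0-r_0\rangle\ge0$ for all $\tilde r_0\in\D$, contrary to
$\Psi(0)\ne0$. Hence $\Psi(T)\ne0$, and
$-\langle\Psi(t\pm0),r(t)\rangle\ge\int_t^T|\psi|\,ds>0$ for $t<T$.
\end{proof}

\section{The Case $c>0$: Contacts with the State Boundary}

Until Sec.~\ref{limit} we assume that $c>0$ and $r_0\in\inter\D$. Dividing
\eqref{con} by a constant and rescaling
$(t,x,y,z)\mapsto(kt,k^3x,k^2y,kz)$, we arrange that $c=1$ and $a\in\{-1,0,1\}$.
The time reversal
\[
(x,y,z,u;\,q,\f,\psi)(t)\ \longmapsto\ (x,-y,z,-u;\,-q,\f,-\psi)(T-t)
\]
preserves \eqref{adj} and \eqref{H}, and replaces $b$ by $-b$ and the word $W$ by
$W^*$. So we take $b\ge0$ and study extremals of two kinds. An \emph{incoming}
extremal goes from a point of $\inter\D$ to the origin, and an \emph{outgoing} one
starts at the origin. For both kinds, the endpoints are off $\Gamma$ and
$\Psi(t\pm0)\ne0$. Put
\[
v=-ay-bz,\qquad\text{so that}\qquad \dot g=u-v,\qquad \dot v=-az-bu .
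\]
The first lemma carries over the junction argument of \cite{DS}.

\begin{lemma}\label{junc}
Let $t\in K$. Then $|v(t)|\le1$ and $\psi(t-0)\le\psi(t+0)$. If $v(t)>-1$, then
$\psi(t-0)\ge0$. If $v(t)<1$, then $\psi(t+0)\le0$.
\end{lemma}

\begin{proof}
If $|v(t)|>1$, then $g$ is strictly monotone near $t$, which violates \eqref{con}.
The jump of $\psi$ is the mass of the atom. If $v(t)>-1$ and $\psi(t-0)<0$, then
$\dot g=-1-v<0$ just before $t$, so $g>h$ there. The last claim is symmetric.
\end{proof}

Call $t\in K$ a \emph{P-point} if $v(t)=1$, and an \emph{M-point} if $v(t)=-1$.
A \w{+} arc can leave $\Gamma$ only at a P-point, and a \w{-} arc can reach $\Gamma$
only at an M-point. We mark an end of an excursion by P or M if the adjacent arc is
tangent to $\Gamma$ and has $u=1$ or $u=-1$, respectively. A transversal end is
marked by R. By Lemma~\ref{junc}, the polynomial $\psi$ vanishes at an R-end;
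the adjacent control is $-1$ at a left R-end and $1$ at a right one.

The polynomial $\psi$ has at most two zeros, and $g-h$ cannot have two double
zeros on one bang arc. This leaves the following excursions:
\begin{center}
\begin{tabular}{c|ccc|ccccc}
ends & PR & RM & PM & RP & PP & MP & MR & MM\\ \hline
word & \w{+} & \w{-} & \w{+-} & \w{-+} & \w{+-+} & \w{-+} & \w{-+} & \w{-+-}\\
sign of $q$ & & & & $>0$ & $>0$ & & $<0$ & $<0$
\end{tabular}
\end{center}

\begin{lemma}\label{up}
If $a\le0$, every excursion contains an up-switch.
\end{lemma}

\begin{proof}
Otherwise its word is $\preceq\w{+-}$. The \w{+} arc starts with $\dot g=0$,
$\ddot g\le0$ and has $\dddot g=a\le0$, so $\dot g<0$ on it. Symmetrically,
$\dot g>0$ on the \w{-} arc. Both arcs must therefore be present, and $\dot g$ must
jump upwards at the switch. But this jump equals $-2c$.
\end{proof}

For $a=1$ we put $\alpha=-b-z$ at a P-point and $\beta=b-z$ at an M-point. With the
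time $s$ counted from that point, the tangent bang arcs are
\begin{equation}\label{tan}
\begin{aligned}
u=1:&\quad g-h=-\tfrac12\alpha s^2+\tfrac16s^3,&&\quad v=1+\alpha s-\tfrac12s^2,\\
u=-1:&\quad g-h=-\tfrac12\beta s^2-\tfrac16s^3,&&\quad v=-1+\beta s+\tfrac12s^2 .
\end{aligned}
\end{equation}
Thus PR has length $\tau=3\alpha$ and RM has length $\tau=3\beta$. At their R-ends
\begin{equation}\label{Rend}
\text{PR}:\ (v,z)=\Bigl(1-\frac{\tau^2}6,\ -b+\frac{2\tau}3\Bigr),\qquad
\text{RM}:\ (v,z)=\Bigl(-1+\frac{\tau^2}6,\ b+\frac{2\tau}3\Bigr).
\end{equation}
In both cases $\tau^2\le12$.

\begin{lemma}\label{fin}
The set $K$ has finitely many components.
\end{lemma}

\begin{proof}
Suppose that excursions accumulate at $t_*$ from one side, and let
$(q_*,\f_*,\psi_*)\ne0$ be the limit of $\Psi$ from that side. By the table, the
polynomial $\psi$ has a zero in the closure of each excursion, so $\psi_*=0$.
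The function $\chi=\f-b\psi$ is Lipschitz, with $\dot\chi=b\f-q$. Either
$\chi(t_*)=\f_*\ne0$, or $\chi(t_*)=0$ and $\dot\chi\to-q_*\ne0$. Hence $\chi$ has a
constant strict sign in a punctured one-sided neighborhood of $t_*$.

At a zero of $\psi$ we have $\dot\psi=-\chi$. So no excursion near $t_*$ has two
zeros, which excludes RP, PP, MR and MM. Continuity of $v$ excludes PM and MP. Thus
$a=1$, and either all nearby excursions are PR or all are RM. In the first case
$u>0$ a.e.\ near $t_*$, because $u=v$ a.e.\ on $K$. Then $z$ is strictly increasing,
although each PR crosses the level $z=-b$. In the second case $z$ is strictly
decreasing, although each RM crosses the level $z=b$.
\end{proof}

So the trajectory has finitely many arcs. On a boundary arc $u=v$ is analytic and
not identically $\pm1$, whence $\psi=0$ inside the arc, and
\begin{equation}\label{bd}
d\mu=\f\,dt,\qquad \ddot\f-b\dot\f+a\f=0,\qquad \f>0 .
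\end{equation}
The inequality is strict because an interior zero of $\f\ge0$ would give $\Psi=0$.

For $a=1$ we also have $\alpha\ge0$ at every P-point. Indeed, such a point is
reached either by a \w{+} arc \eqref{tan}, or by a boundary arc with $v\le1$ and
final slope $\dot v=\alpha$. Looking at the arc after an M-point, we get
$\beta\ge0$ in the same way.

\section{The Case $c>0$: Analysis of MP}

\subsection{The case $a\le0$}

Here $q$ is nonincreasing. If there is no up-switch, then $K$ has at most one
component by Lemma~\ref{up}, and the word is $\preceq\w{+-B+-}$. Assume now that
up-switches exist.

\medskip
1) Suppose that some up-switch $t_1$ has $q\le0$. Then $\f$ is nondecreasing after
$t_1$. A later up-switch $t_2$ would give $\f<0$ on $[t_1,t_2]$, so $\psi$ would
increase strictly between two of its zeros. Hence there is none, at most one
component of $K$ follows $t_1$, and the word after $t_1$ is $\preceq\w{+-B+-}$.

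On the free interval containing $t_1$ we have $\psi<0$ and $\f<0$ before $t_1$.
If its left end is a contact, then also $\psi<0$ and $\f<0$ just before this
contact. A polynomial of degree at most two that is negative and increasing at a
point has no up-switch to the left of it. So the preceding free interval is the
initial one, with word $\preceq\w{+-}$. The whole word is $\preceq\w{+-+-B+-}$.

\medskip
2) We claim that no up-switch follows a PP excursion. For $a=0$ there is no such
excursion, because $\ddot g=b\ge0$ on \w{+} arcs. Let $a=-1$, so that
$\dot v=z-bu$, and let $\ell$ be the length of the \w{-} arc of PP. At the left end
$\ddot g\le0$, that is, $z\ge b$. Therefore $v$ increases on the first arc, gains at
least $2b\ell-\ell^2/2$ on the second, and loses at most $\ell^2/2$ on the third.
Its total change is zero, so $\ell\ge2b$.

The function $\f+bq$ is Lipschitz with derivative $-q$. At the up-switch of PP it
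equals $q(b-\ell/2)\le0$, so it stays nonpositive while $q>0$. The next free
interval begins with $\psi>0$. If it had an up-switch, its word would be \w{+-+},
with $q>0$ and $\f>0$ at the down-switch, a contradiction. By Lemma~\ref{up} this
interval is the final one, and the claim follows.

\medskip
3) Suppose that all up-switches have $q>0$, and let $t_1$ be the first of them.
Then $\psi>0$ from $t_1$ up to and including the next contact, if there is one.
The free interval after this contact is final or PP. By Step 2 the word after
$t_1$ is $\preceq\w{+-+-}$.

At most one component of $K$ precedes $t_1$. The word before $t_1$ is
$\preceq\w{+-B-}$, unless this component is left along a \w{+} arc. In the latter
case $t_1$ lies in the final interval or in a PP excursion, and the whole word is
$\preceq\w{+-B+-+-}$. We have proved

\begin{theorem}\label{thneg}
Let $c>0$, $a\le0$, $b\ge0$. The word of an incoming or outgoing extremal is
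$\preceq\w{+-+-B+-}$ or $\preceq\w{+-B-+-+-}$.
\end{theorem}

\subsection{The case $a>0$}

Now $a=1$ and $q$ is nondecreasing. The function $p=bq-\f$ is Lipschitz, and
\[
\dot p=q,\qquad H=|\psi|-qv-pz,\qquad \dot\psi=p-bq\ \text{ on free intervals}.
\]
On boundary arcs
\begin{equation}\label{osc}
\dot z=v,\qquad \dot v=-z-bv,\qquad \frac d{dt}(v^2+z^2)=-2bv^2\le0,\qquad \dot q=\f>0 ,
\end{equation}
and at a P-point
\begin{equation}\label{yP}
z=-(b+\alpha),\qquad y=b(b+\alpha)-1\ge b^2-1 .
\end{equation}
Call a time $t$ \emph{late} if $q(t-0)\ge0$ and $p(t)\ge0$, and \emph{early}
otherwise. Every time after a late one is late.

\medskip
4) If $u=-1$ on $[0,t]$, then $t\notin K$. For an outgoing extremal this is clear,
as $g<0$. For an incoming one, note that the control enters $g(r(t))$ through
\begin{equation}\label{ker}
\int_0^t\Bigl(1+b(t-s)+\tfrac12(t-s)^2\Bigr)u(s)\,ds ,
\end{equation}
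with a positive kernel. If $t\in K$, every control would violate \eqref{con} from
the point $r_0+(\e,0,0)$, $\e>0$, contrary to $r_0\in\inter\D$.

Consider an up-switch $t$. If $q(t)<0$, then $\f$ increases and is negative on
$[0,t]$. Hence $\psi<0$ on $[0,t)$, and $t$ lies in the initial free interval.
If $q(t)\ge0$, then $t$ is late, and $\psi>0$, $\dot\psi>0$ up to the next contact,
which can only be an isolated late P-point. Thus \emph{MR and MM do not occur,
and RP, MP, PP end at late P-points}. Also, a final interval that leaves $\Gamma$
with $u=-1$ has word $\preceq\w{-+}$.

\begin{lemma}\label{neg}
Let $t_0\in K$ be late and $z(t_0)<0$. If $t_1$ is the first zero of $z$ after
$t_0$, then $u=1$ and there are no contacts on $[t_1,T]$.
\end{lemma}

\begin{proof}
Suppose that $t_1$ is reached along a boundary arc. Then $v(t_1)>0$, since
$v=z=0$ is a rest point of \eqref{osc}. Also $q(t_1-0)>0$. This gives $H=-qv<0$,
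which is impossible.

So $t_1$ is reached with $u=1$. Let $t'\in[t_0,t_1)$ be the last contact or switch.
If it is an up-switch, then $\dot\psi(t_1-0)>0$. Otherwise it is a P-point with
$\alpha>0$, by \eqref{tan}. Then $t_1-t'=b+\alpha$ and
$\dot\psi(t_1-0)=p(t')+q\alpha\ge0$, with equality only if $\psi$ is a positive
constant. In all cases $\psi$ is positive and nondecreasing from $t_1-0$ up to the
next contact. That contact would be a P-point followed by a \w{+} arc, so it would
have $\alpha>0$ and $z<0$. But $z\ge0$ there.
\end{proof}

\begin{lemma}\label{late}
Let $t_0$ be a late P-point. Then $z(t_0)<0$, and there is no P-point after $t_0$.
The only possible excursion after $t_0$ is a PR or PM starting at $t_0$. The word
after $t_0$ is $\preceq\w{+-B-+}$ if this PM occurs, and $\preceq\w{+B-+}$ otherwise.
\end{lemma}

\begin{proof}
If $z(t_0)=0$, then $b=\alpha=0$, and no \w{+} arc can follow. So $\psi=0$ and
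$\f\ge0$ at $t_0+0$. Now $H=-q\ge0$ and $p=-\f\ge0$ force $\Psi(t_0+0)=0$, which is
impossible. Thus $z(t_0)<0$, and by Lemma~\ref{neg} $z<0$ up to the last contact.

Let $t_0+s_1$ be another P-point, $s_1>0$. Since $y$ decreases strictly on
$[t_0,t_0+s_1]$, \eqref{yP} requires $b\alpha>0$, where $\alpha$ refers to $t_0$.
From $u\le1$ we get
\[
v(t_0+s)\ge1+\alpha s-\tfrac12s^2,\qquad
y(t_0+s)\le y(t_0)-(b+\alpha)s+\tfrac12s^2 .
\]
The first inequality gives $s_1\ge2\alpha$. The second then gives
$y(t_0+s_1)\le y(t_0+2\alpha)\le b^2-1-b\alpha$, contrary to \eqref{yP}.

An RM excursion starts with $z>0$, so it cannot occur after $t_0$. The remaining
claims follow from the table and Step 4.
\end{proof}

\begin{lemma}\label{noPM}
Suppose that a boundary arc ends at a late P-point $t_0$, or is joined to it by an
excursion with word \w{-+}. Then no PM excursion starts at $t_0$.
\end{lemma}

\begin{proof}
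Suppose that one does, with the down-switch at $t_0+s_1$. Put $q_\pm=q(t_0\pm0)$.
On its \w{-} arc $\dot v=b-z>0$, so $v<-1$ at the switch. By \eqref{tan},
$s_1^2/2-\alpha s_1>2$ and $s_1<3\alpha$, whence $s_1^2>12$. At the switch
$\dot\psi=p(t_0)+q_+(s_1-b)<0$, so $q_+>0$ and $b>s_1>3$. The other zero of the
polynomial $\psi$ lies further to the right, and therefore $\psi(t_0+0)>6q_+$.
Since $\psi$ and $q$ have the same nonnegative jump,
\[
\psi(t_0-0)>6q_-\ge0 .
\]
So $t_0$ is not the end of a boundary arc.

Let the joining excursion have arcs of lengths $\tau_1,\tau_2$. Its switching
function vanishes at the left end and at the switch, so the last inequality reads
$\tau_2(\tau_1+\tau_2)>12$. Put $\kappa=1+v\in[0,2]$ and $C=z-b$ at the left end.
On the first arc $g-h=-\kappa s+Cs^2/2-s^3/6$. The increments of $z$ and $v$ over
the excursion give
\[
\tau_1=C+2b+\alpha+\tau_2,\qquad
\tau_1\bigl(\tfrac12\tau_1-C\bigr)+\alpha\tau_2+\tfrac12\tau_2^2=2-\kappa\le2 .
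\]
If $C\le0$, then $\tau_1,\tau_2\le2$ and $\tau_2(\tau_1+\tau_2)\le8$. If $C>0$, then
$\tau_1>6$, and $g\le h$ at $s=3$ gives $C\le7/3$, so $\tau_1(\tau_1/2-C)>4$.
Both cases are contradictory.
\end{proof}

5) Suppose that $v$ passes from negative to positive values along a boundary arc.
At the crossing $z=-\dot v<0$, so $H=-pz\ge0$ gives $p\ge0$, and then $bq=p+\f>0$.
Thus the crossing is late, and Lemma~\ref{neg} applies to it. Say that a component
of $K$ is \emph{of type M} if it is reached along a \w{-} arc. It then starts with
$v=-1$ and $z\le b$. We draw three conclusions.

(i) A component of type M contains no early P-point. Along it, and along a \w{-}
arc leaving it, $z$ decreases strictly while $z\ge0$ and stays negative afterwards.
By \eqref{Rend}, no RM excursion starts from it.

(ii) A component that starts with $z>-b$ contains no early P-point. Indeed, to reach
$z\le-b$ and $v=1$, the function $v=\dot z$ must first be negative.

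(iii) Early P-points occur only in the first component, and only on incoming
extremals. Any other component is late, or of type M, or reached by PR, where (ii)
applies. On an outgoing extremal the first component is late, or of type M, or
reached by \w{+} or \w{-+}. In the last two cases $x,y,z\le0$ until $z$ becomes
positive, so $z>0$ at the first contact, and (ii) applies again.

\begin{lemma}\label{RM}
After an RM excursion the word is $\preceq\w{B-+}$, and at most one more excursion
occurs.
\end{lemma}

\begin{proof}
Let RM end at $t_M$. Then $z(t_M)=b-\beta$ with $0<\beta\le2/\sqrt3$. If there is no
late P-point, Steps 4 and 5 show that there are no more excursions, and the claim
holds. Let $t_0>t_M$ be a late P-point.

Suppose that a boundary arc joins $t_M$ to $t_0$. By \eqref{osc},
$b+\alpha\le|b-\beta|$, so $2b+\alpha\le\beta$ and
$y(t_0)=b(b+\alpha)-1\le\beta^2/4-1<0$. By Step 5, $q(t_0-0)>0$. Hence
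$H=qy+\f z<0$, which is impossible. So the component starting at $t_M$ is joined to
$t_0$ by RP or MP.

If $b^2\ge2$, then $z(t_M)>0$. By Step 5(i), $z$ has a single zero $t_1$ in
$(t_M,t_0)$, and it precedes the up-switch. We have $v(t_1)\ge-1$, because $v\ge-1$
on $K$ and $\dot v=b-z\ge0$ on the \w{-} arc. Then
$y(t_0)<y(t_1)=-v(t_1)\le1\le b^2-1$, contrary to \eqref{yP}.

Thus $b^2<2$, and $N>0$ everywhere. The polynomial $\psi$ of the excursion is
positive on $[t_0,\infty)$, and stays so after $mN(t-t_0)$ is added. By the table, no
excursion starts at $t_0$, and $u=1$ up to $T$.
\end{proof}

\begin{lemma}\label{three}
On an incoming extremal, a boundary arc cannot be followed by two successive
excursions of types PR and RM.
\end{lemma}

\begin{proof}
Suppose otherwise, and let $\tau$ be the length of PR. By \eqref{Rend}, the quantity
$v^2+z^2$ equals $1+b^2-4b\tau/3+\tau^2/9+\tau^4/36$ at the end of PR, and exceeds
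$1+b^2$ at the start of RM. By \eqref{osc}, $48b<4\tau+\tau^3$.

On PR we can write $\psi=(1-s/\tau)(m-ks)$, where $m\ge0$ is the atom at its left end
and $k\tau\le m$. Since $\f\ge0$ before the atom,
$bm\le-\dot\psi(0)=m/\tau+k\le2m/\tau$. If $m=0$, this gives $\psi\equiv0$. So $m>0$
and $b\tau\le2$. The two inequalities yield $6b^4<b^2+1$, that is, $b^2<1/2$.

At the end $t_M$ of RM we have $z=z_M<b$, $y=1-bz_M>0$ and $x=h-b+(b^2-1)z_M$.
By Lemma~\ref{RM}, Step 5(i) and $z(T)=0$, the function $z$ can change sign after
$t_M$ only from plus to minus. As $y(T)=0$, we get $y\ge0$, and hence $x\le0$,
for all $t\ge t_M$. On the other hand, $u\ge-1$ implies
\[
x(t_M+s)\ge h-b+s-\tfrac16s^3+z_M\bigl(b^2-1-bs+\tfrac12s^2\bigr).
\]
The last bracket vanishes at $s=b+\sqrt{2-b^2}$. For $b^2<1/2$ this value satisfies
$s<1.94$, so $s^3/6<1.22<\sqrt{3/2}<s-b$. Then $x(t_M+s)>h>0$, a contradiction.
\end{proof}

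6) We need two more observations. First, an incoming extremal with a late P-point
$t_0$ has $b^2\ge2$. Indeed, $z<0$ on $[t_0,T)$ by Lemma~\ref{neg}, so
$y(t_0)=\int_{t_0}^T|z|\,dt\ge z(t_0)^2/2$. By \eqref{yP} this means
$b^2\ge2+\alpha^2$.

Second, if $b>1$, a P-point at the right end of a boundary arc is late. There $y>0$
and $z<0$, so $H=qy+\f z\ge0$ gives $q\ge0$, and $H=-q-pz\ge0$ gives $p\ge0$.

It remains to go through the cases. If $K$ is empty, the word is $\preceq\w{+-+}$
or $\preceq\w{-+-}$. Let $K$ be nonempty. By Step 4, unless the first contact is a
late P-point, the initial interval has word $\preceq\w{-+-}$, and has word
$\preceq\w{-+}$ if the first component is not of type M.

\medskip
7) \emph{An RM excursion occurs.} By Step 5 and Lemma~\ref{late}, it is the first
excursion, or the second one after a PR. The first component is not of type M. If PR
is present, the extremal is incoming, and the first component is a point by
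Lemma~\ref{three}. By Lemma~\ref{RM}, the word is $\preceq\w{-+B-B-+}$, and $K$ has at
most four components.

\medskip
8) \emph{There is neither an RM excursion nor a late P-point.} If $K$ is connected,
the word is $\preceq\w{-+-B+-+}$. Otherwise there is exactly one excursion, PR or PM,
and the first component is not of type M. The word is then $\preceq\w{-+B+-B-+}$.

\medskip
9) \emph{There is a late P-point $t_0$ and no RM excursion.} The excursions before
$t_0$ are at most one PR or PM, followed by at most one RP or MP; or else there is a
single PP. If PR, PM or PP is among them, it starts at an early P-point. Then the
extremal is incoming, and by Step 6 the first component is a point. So the word
before $t_0$ is $\preceq\w{-+-B-+}$. A boundary arc in this part reaches $t_0$ or is
joined to it by \w{-+}. By Lemmas~\ref{late} and \ref{noPM}, the whole word is
$\preceq\w{-+-+-B-+}$ if PM starts at $t_0$, and $\preceq\w{-+-B-+B-+}$ otherwise.
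There are at most three excursions.

\medskip
Steps 7--9 give

\begin{theorem}\label{thpos}
Let $c>0$, $a>0$, $b\ge0$. The word of an incoming or outgoing extremal is
$\preceq\w{-+B+-B-+}$, or $\preceq\w{-+-+-B-+}$, or $\preceq\w{-+-B-+B-+}$.
Its contact set has at most four components.
\end{theorem}

\section{The Limit Cases}\label{limit}

We now allow $c=0$ and starting points on the boundary of $\D$. At such points MP
may degenerate, as was already observed in the planar problem \cite{DS}. So we argue
by approximation.

Let $r(t)$, $t\in[0,T]$, be optimal from $r_0\in\D$, and let $\lambda_k\uparrow1$.
If $c>0$, put $c_k=c$. If $c=0$, choose $c_k>0$ tending to zero so fast that
$\lambda_kr(t)$ satisfies \eqref{con} with coefficients $(a,b,c_k)$. The admissible
set for these coefficients is convex, and contains $\lambda_kr_0$ and a neighborhood
of the origin. So $\lambda_k^2r_0$ is an interior point of it, with optimal time
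$T_k\le T$.

By Theorems~\ref{thneg} and \ref{thpos} we may pass to a subsequence along which the
optimal trajectories from $\lambda_k^2r_0$ have the same word, their junction times
converge, and they converge uniformly. The limit leads from $r_0$ to the origin under
\eqref{con} in time at most $T$. By Lemma~\ref{uniq} it is $r(t)$. Each arc tends to
an arc of the same type or shrinks to a point. Thus the same lists of words apply.

Let $a\le0$ and $r_0\in\inter\D$. The proof of Lemma~\ref{up} also works for $c=0$,
since then $g\in C^1$ and $\dot g=0$ on $K$. The words allowed by
Theorem~\ref{thneg}, and their images under $*$, have at most two up-switches.
So there are at most two excursions. We arrive at the main result.

\begin{theorem}\label{main}
Let $h>0$, let $(a,b,c)\ne0$ be normalized by \eqref{norm}, and let $r_0\in\D$.
The optimal trajectory of problem \eqref{ode}--\eqref{con} is unique and has finitely
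many arcs. Its word is obtained by deleting letters from one of the following words:
\begin{center}
\begin{tabular}{c|l|l}
 & $b\ge0$ & $b<0$\\ \hline
$a\le0$ & \w{+-+-B+-} & \w{+-B+-+-}\\
 & \w{+-B-+-+-} & \w{+-+-+B+-}\\ \hline
$a>0$ & \w{-+B+-B-+} & \w{-+B+-B-+}\\
 & \w{-+-+-B-+} & \w{-+B+-+-+}\\
 & \w{-+-B-+B-+} & \w{-+B-+B+-+}
\end{tabular}
\end{center}
In particular, there are at most nine arcs and at most two boundary arcs, and two
boundary arcs require $ac>0$. If $r_0\in\inter\D$, the contact set has at most four
components, and at most three when $ac\le0$.
\end{theorem}

\section{The Optimal Synthesis}

The table is a necessary condition, and we do not claim that all its subwords occur.
Let us single out the optimal trajectories and find their measures.

Take an admissible trajectory that starts off $\Gamma$ and has finitely many arcs.
Let $I_0,\dots,I_k$ be its free intervals. We ask for polynomials
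$\psi_0,\dots,\psi_k$ of degree at most two that obey the following rules.
\begin{itemize}
\item[(A)] $u\in\Sign\psi_j$ on $I_j$, and $\psi_k\not\equiv0$.
\item[(B)] If $I_{j-1}$ and $I_j$ are separated by a point $t$, then
$\psi_j(t+s)=\psi_{j-1}(t+s)+mN(s)$ for some $m\ge0$.
\item[(C)] If they are separated by an arc $[t',t'']$, then there are $m',m''\ge0$
and a solution $\rho\ge0$ of $c\ddot\rho-b\dot\rho+a\rho=0$ on $[t',t'']$ such that
\[
\psi_{j-1}(t'+s)=\Pi_{t'}(s)-m'N(s),\qquad \psi_j(t''+s)=\Pi_{t''}(s)+m''N(s),
\]
where $\Pi_t(s)=-c\rho(t)s+\frac12\bigl(b\rho(t)-c\dot\rho(t)\bigr)s^2$.
\end{itemize}

Given such polynomials, put $\Psi=(\ddot\psi_j,-\dot\psi_j,\psi_j)$ on $I_j$ and
$\Psi=(b\rho-c\dot\rho,\,c\rho,\,0)$ on boundary arcs. Let $d\mu$ consist of the
densities $\rho$ and the atoms $m,m',m''$. Then \eqref{adj} holds with $\Psi(T)\ne0$,
and the trajectory is optimal by Lemma~\ref{suff}.

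Conversely, let the trajectory be optimal and $r_0\in\inter\D$. Then $\Psi(T)\ne0$.
Inside a boundary arc $|u|<1$ a.e., so $\psi=0$. Equations \eqref{adj} then show that
$d\mu=\rho\,dt$ there, with $\rho=\f/c$ if $c\ne0$ and $\rho=q/b$ if $c=0$. (For
$b=c=0$ a boundary arc is a rest and cannot be optimal.) This gives (A)--(C).
Together with the limit argument of Sec.~\ref{limit}, taken with $c_k=c$, we obtain

\begin{theorem}\label{crit}
An admissible trajectory from $r_0\in\inter\D$ is optimal if and only if its word is
allowed by Theorem~\ref{main} and rules \textup{(A)--(C)} can be met. Its measure
consists of the densities $\rho$ on boundary arcs and of atoms at the ends of the
components of $K$. For any other $r_0\in\D$, the optimal trajectory is the uniform
limit of those from $\lambda r_0$ as $\lambda\uparrow1$.
\end{theorem}

Read backwards from the origin, rules (A)--(C) thus generate all optimal trajectories
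starting in $\inter\D$, and any admissible trajectory they generate is optimal.

A bound on the number of arcs also leads to a stratified synthesis. For linear
systems without state constraints this idea goes back to Brunovsk\'y \cite{Br}.
We use the following theorem of van den Dries and Miller \cite{vdDM}. Call a set or
function \emph{definable} if it is given by a first-order formula in polynomials,
$\exp$, and analytic functions restricted to compact boxes. Then finitely many
definable sets and functions in $\mathbb R^n$ admit a finite cylindrical
decomposition into analytic cells, such that each set is a union of cells and each
function is analytic on every cell of its domain.

A boundary arc solves $c\ddot x+b\dot x+ax=h$. Trigonometric functions enter only if
$b^2<4ac$, with frequency $\omega=\sqrt{4ac-b^2}/(2c)$. For $r_0\in\inter\D$,
\eqref{bd} shows that the length $L$ of an optimal boundary arc satisfies
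$\omega L\le\pi$. At most two arcs can merge in the limit, so $\omega L\le2\pi$ for
all $r_0\in\D$.

Fix a word allowed by Theorem~\ref{main}. Consider the values of $(a,b,c,h,r_0)$ and
of the arc durations that obey this bound and give an admissible trajectory. They
form a definable set. Minimality of the total duration over the finitely many words
is a first-order condition, and by uniqueness it selects the optimal trajectory.
So the optimal word and durations are definable functions of $(a,b,c,h,r_0)$.
Decompose $\mathbb R^7$ into cells for these functions, and take the fibers over
$(a,b,c,h)$. Since a tail of an optimal trajectory is optimal, we get

\begin{theorem}\label{cells}
There is an absolute constant $n_0$ such that, for every constraint \eqref{con}, the
set $\D$ is a disjoint union of at most $n_0$ connected analytic submanifolds. On
each of them the optimal word is constant, and the arc durations and the Bellman
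function are analytic. Away from the origin, the optimal feedback on each of them is
$1$, $-1$, or \eqref{ub}, according to the first letter of the word.
\end{theorem}

\section{A Trajectory with Nine Arcs}

We construct an optimal trajectory with word \w{-+-B-+B-+}, starting from its middle.
Take $a=c=1$. The variables $(g-h,v,z)$ obey equations that do not involve $h$, so
$h$ can be chosen afterwards to make $x(T)=0$. The construction depends on
$\theta\in[3/4,1]$ and on a small $\e\ge0$.

\medskip
1) \emph{The middle excursion.} Leave $\Gamma$ with $v=-1+\e$ and $z=b-\beta$. Use
$u=-1$ for time $1/4$ and $u=1$ for time $\theta$. By \eqref{tan}, we arrive at a
P-point with parameter $\alpha$ if
\[
\e+\frac\beta4+\frac1{32}+\alpha\theta+\frac{\theta^2}2=2,\qquad
\frac\e4+\frac\beta{32}+\frac1{384}=\frac{\alpha\theta^2}2+\frac{\theta^3}6,\qquad
2b=\beta+\frac14-\alpha-\theta .
\]
This linear system defines $\alpha,\beta,b$ as continuous functions of $(\theta,\e)$.
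For $\e=0$,
\[
\alpha=\frac{191-48\theta^2-128\theta^3}{96\,\theta(4\theta+1)},\qquad
2b=\frac{65}8-\frac\theta2-\frac{2\theta^2}3-\frac{191}{96\,\theta}.
\]
As $\theta$ runs over $[3/4,1]$, $\alpha$ decreases from $55/144$ to $1/32$, and $b$
increases from $85/36$ to $159/64$. Also $\beta>2b+1/2$. Since $\alpha,\beta>0$, both
arcs satisfy \eqref{con}.

\medskip
2) \emph{The final part.} Continue by PR, of length $\tau=3\alpha$. It ends with
$v\in(0,1)$, so we can slide along $\Gamma$ for time $\e$. From the exit values
$(y,z)$ put $\eta=\sqrt{y+z^2/2}$ and $\ell=\eta+z$. The control $u=-1$ for time
$\ell$, followed by $u=1$ for time $\eta$, leads to $y=z=0$. For $\e=0$ we have
$z=2\alpha-b$ and $\eta^2=z^2+(b^2-\alpha^2-2)/2$. The ranges in Step 1 give
\[
2<\eta<3,\qquad 0.3<\ell<0.6,
\]
and this remains true for small $\e$.

On the \w{-} arc $v$ increases, so $g$ decreases. On the last arc
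$g(r(T-s))=-s+bs^2/2-s^3/6$. Since $b>2$, this function of $s\in[0,\eta]$ first
decreases and then increases to a positive value, which is less than $h$. Thus
$h>0$, and \eqref{con} holds.

\medskip
3) \emph{The choice of $\theta$.} Count time from the P-point. On the middle excursion
take $\psi^-(s)=(s+\theta)(s+\theta+1/4)$. On PR take $\psi^+=\psi^-+mN$, where
$m=-\psi^-(\tau)/N(\tau)$. Continue $\Psi$ along the boundary arc without atoms.
On the final interval, with time counted from the exit, we get
$\psi=\frac12qs(s-\Delta)$, where $\Delta$ is the exit value of $2\f/q$. We need $m>0$
and $\Delta=\ell$.

Let $\e=0$, so that the zeros of $\psi^+$ are $\tau$ and $\tau+\Delta$. At
$\theta=3/4$ we have $\tau=55/48$, $N(\tau)=-1.048\ldots$, $m=3.878\ldots$, and
\[
\Delta=\frac{3/4+m}{\tau(1+m/2)}-\tau=0.228\ldots<\ell .
\]
At $\theta=1$ we have $N(\tau)>0$. As $\theta$ increases to the first zero
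$\theta_0$ of $N(\tau)$, we have $m\to+\infty$, and $\tau<b$ tends to the smaller zero
of $N$. Hence $\Delta\to2\sqrt{b^2-2}>3$.

Fix $\theta_1\in(3/4,\theta_0)$ with $\Delta>\ell$. For every small $\e>0$, continuity
gives a $\theta\in(3/4,\theta_1)$ with $\Delta=\ell$ and $m>0$. Along the boundary arc
$2\f/q$ changes by $O(\e)$, uniformly in $\theta$, so $\f>0$ on it. Consequently
$\tau$ is the smaller zero of $\psi^+$, and $\psi^+>0$ on PR.

\medskip
4) \emph{The initial part.} At the start of the middle excursion $q=2$ and $\f=1/4$.
Move backwards from there along $\Gamma$. Since $\dot v=\beta+O(\e)$, we reach an
M-point in a positive time $O(\e)$. There $\beta_1:=b-z>2b$ and $0<\f<bq$.

Move further backwards with $u=-1$ for a time $\sigma\in[\beta_1,3\beta_1]$, and then
with $u=1$ for a time $s$. At the point so obtained, $g-h$ equals
\[
F(s)=-\tfrac16\sigma^2(3\beta_1-\sigma)+\bigl(\tfrac12\sigma^2-\beta_1\sigma-2\bigr)s
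+\tfrac12(2b-\beta_1+\sigma)s^2-\tfrac16s^3 .
\]
For $\sigma=\beta_1$ we have $F(0)<0$ and $F'\le2b^2-\beta_1^2/2-2<0$. For
$\sigma=3\beta_1$ we have $F(0)=0$ and $F'(0)>0$. So for some intermediate $\sigma$ the
maximum of $F$ on $s\ge0$ is zero. It is attained at a single point $s_*>0$, which is
a P-point, and $F''(s_*)\le0$ gives $s_*\ge2b$. Extend the \w{+} arc backwards to
$s=s_*+1$, and precede it by a short \w{-} arc. Constraint \eqref{con} holds
throughout.

Before the M-point, with time counted from it, take $\psi=-\f s+\frac12qs^2-m'N(s)$,
where
\[
m'=\frac{\f\sigma+q\sigma^2/2}{1+b\sigma+\sigma^2/2}\in(0,q).
\]
This polynomial is convex, vanishes at $-\sigma$, and is negative at $0$, so it has
the required signs. Denote it by $\bar\psi$ when time is counted from the first
P-point. Both zeros of $\bar\psi$ are at least $2b$. Therefore, for $s\le0$,
\[
\Bigl(\ln\frac{\bar\psi}N\Bigr)'\ge\frac{b-s}{N(s)}-\frac2{2b-s}>0 .
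\]
With $m_0=\bar\psi(-1)/N(-1)>0$, the polynomial $\bar\psi-m_0N$ is negative for $s<-1$
and positive on $(-1,0]$. All of (A)--(C) hold, so the trajectory is optimal.

Finally, lower the control slightly near the beginning of the first \w{+} arc. By
\eqref{ker}, the new trajectory has $g<h$ everywhere, and it ends near the origin.
The same holds from all nearby starting points, so $r_0\in\inter\D$. This proves

\begin{theorem}\label{sharp}
For $a=c=1$ and some $b\in(2,3)$, $h>0$, $r_0\in\inter\D$, the optimal trajectory has
the word \w{-+-B-+B-+}, and its contact set consists of two arcs and two isolated
points. Thus the bounds nine, two and four in Theorem~\ref{main} are attained
simultaneously.
\end{theorem}

\section{Conclusion}

For every half-space containing the origin in its interior, the time-optimal problem
for the triple integrator reduces to finitely many families of trajectories with at
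most nine arcs. A second boundary arc is possible only when $ac>0$. We have not
computed the constant $n_0$, nor found the exact range of parameters in which each
subword of the table occurs. Another natural question is which half-spaces admit a
bound on the number of arcs for four integrators, where chattering is
possible \cite{Wchat}.

\begin{thebibliography}{99}

\bibitem{Br} P. Brunovsk\'y, Every normal linear system has a regular time-optimal
synthesis. Math. Slovaca 28, 81--100 (1978).

\bibitem{DS} A. Dmitruk, I. Samylovskiy, Optimal synthesis in a time-optimal problem
for the double integrator system with a linear state constraint. arXiv:2009.13086.

\bibitem{vdDM} L. van den Dries, C. Miller, On the real exponential field with
restricted analytic functions. Israel J. Math. 85, 19--56 (1994).

\bibitem{DM} A.Ya. Dubovitskii, A.A. Milyutin, Extremum problems in the presence of
restrictions. USSR Comput. Math. Math. Phys. 5(3), 1--80 (1965).

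\bibitem{He} S. He, C. Hu, Y. Zhu, M. Tomizuka, Time optimal control of triple
integrator with input saturation and full state constraints. Automatica 122 (2020).

\bibitem{Kar} D. Karamzin, A. Zhukova, R. Chertovskih, A.P. Aguiar, Time-optimal
elevator control with higher-order state constraints: analysis and computation of
boundary contacts. arXiv:2609.11348.

\bibitem{Pont} L.S. Pontryagin, V.G. Boltyanskii, R.V. Gamkrelidze, E.F. Mishchenko,
The Mathematical Theory of Optimal Processes. Interscience, New York (1962).

\bibitem{VD} E. Voronina, A.V. Dmitruk, An optimal synthesis for a triple integrator
with a state constraint. Trudy Inst. Mat. Mekh. UrO RAN 30(3), 68--85 (2024).

\bibitem{WHJ} Y. Wang, C. Hu, Z. Jin, Time-optimal switching surfaces for triple
integrator under full box constraints. arXiv:2601.16003.

\bibitem{Wchat} Y. Wang, C. Hu, Z. Li, Y. Lin, S. Lin, S. He, Chattering phenomena in
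time-optimal control for high-order chain-of-integrator systems with full state
constraints. arXiv:2403.17675.

\bibitem{Wnec} Y. Wang, C. Hu, Y. Lin, Z. Li, S. Lin, S. He, A novel state-centric
necessary condition for time-optimal control of controllable linear systems based on
augmented switching laws. arXiv:2404.08943.

\end{thebibliography}

\end{document}
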